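\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Lip}{\operatorname{Lip}(\R^d)}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\INN}{\mathrm{INN}_{\cH\text{-}\mathrm{NODE}}}
\newcommand{\supK}[1]{\left\Vert #1\right\Vert_{\sup,K}}

\title{A Short Proof of the Universality of\\ Neural Ordinary Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural ordinary differential equations (NODEs) model invertible maps by flows of vector fields.
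Teshima, Tojo, Ikeda, Ishikawa, and Oono proved that compositions of autonomous NODEs, followed by an affine map, approximate a large class of diffeomorphisms uniformly on compact sets.
Their proof rests on a deep result, the simplicity of the diffeomorphism group.
We give a one-page proof that needs only calculus and the Weierstrass approximation theorem.
One flow shrinks the input toward a point, where the target is nearly affine, and a second flow expands it again in coordinates supplied by the target.
The proof is the same in every dimension, uses one derivative of the target instead of two, and needs only two NODEs.
Applying it twice shows that a single NODE and an affine map are enough.
\end{abstract}

\section{Introduction}
A \emph{neural ordinary differential equation} (NODE) \cite{Chen} moves its input for unit time along a vector field given by a neural network.
The resulting map is always invertible, so NODEs serve as layers of invertible neural networks (INNs), and one would like to know which invertible maps such networks can approximate.

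Teshima et al.\ \cite{Teshima} proved that these networks are \emph{$\sup$-universal} (Definition~\ref{def:univ}) for all $C^2$-diffeomorphisms whose domain is diffeomorphic to $\R^d$.
The main difficulty is to break a given diffeomorphism into \emph{autonomous} flows, that is, flows of time-independent fields.
They obtain the factors from the theorem of Herman, Thurston, Epstein, and Mather on the simplicity of diffeomorphism groups.
This argument does not say what the factors are or how many are needed.

In this paper, we prove their theorem by writing down two factors.
Each is a \emph{dilation} $x\mapsto\lambda x$ read in a suitable coordinate system, and a dilation is an autonomous flow in any coordinates.
That the two factors approximate the target, up to an affine map, follows from the definition of the derivative at one point.
That NODEs approximate the two factors follows from the mean value inequality.

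\section{Preliminaries and goal}
This section recalls the model and the notion of approximation, both as in \cite{Teshima}.

\subsection{Neural ordinary differential equations (NODEs)}
Fix a dimension $d\ge1$.
We write $\|\cdot\|$ for the Euclidean norm and $\Lip$ for the set of Lipschitz maps $\R^d\to\R^d$.
The model is well defined because of the following standard fact.

\begin{fact}[Global solutions; see \cite{Hartman}]\label{fact:ode}
For every $f\in\Lip$ and $x\in\R^d$, exactly one $C^1$ curve $z\colon\R\to\R^d$ satisfies $\dot z=f(z)$ and $z(0)=x$.
\end{fact}

\begin{definition}[Flow endpoints; \cite{Li,Teshima}]
The \emph{flow endpoint} of $f\in\Lip$ is the map $x\mapsto z(1)$ given by Fact~\ref{fact:ode}.
For $\cH\subset\Lip$, let $\Psi(\cH)$ be the set of flow endpoints of the members of $\cH$.
\end{definition}

\begin{definition}[$\INN$]
With $\Aff$ the set of invertible affine maps of $\R^d$, put
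\[
\INN:=\{W\circ\psi_k\circ\cdots\circ\psi_1 \mid k\ge1,\ \psi_1,\dots,\psi_k\in\Psi(\cH),\ W\in\Aff\}.
\]
\end{definition}

\subsection{Goal: an elementary proof of universality}
\begin{definition}[$\sup$-universality]\label{def:univ}
A set $\mathcal M$ of maps $\R^d\to\R^d$ is a \emph{$\sup$-universal approximator} for a class $\mathcal F$ if the following holds.
Whenever $F\in\mathcal F$, $K$ is a compact subset of the domain of $F$, and $\varepsilon>0$, some $g\in\mathcal M$ satisfies
\[
\supK{F-g}:=\sup_{x\in K}\|F(x)-g(x)\|<\varepsilon .
\]
\end{definition}

\paragraph{Our goal.}
We want to pass from the universality of the vector fields $\cH$ to that of $\INN$ directly, with no input from differential topology or control theory.

\section{Main result}
We begin with the class of targets.

\begin{definition}[$C^r$-diffeomorphisms: $\cD^r$]
For $r\ge1$, the class $\cD^r$ consists of the $C^r$-diffeomorphisms $F\colon U\to F(U)$ between open subsets of $\R^d$ for which $U$ is $C^r$-diffeomorphic to $\R^d$.
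\end{definition}

Theorem~1 of \cite{Teshima} asserts universality for $\cD^2$.
Since $\cD^2\subset\cD^1$, it is contained in the following statement.

\begin{theorem}[Universality of NODEs]\label{thm:main}
Let $\cH\subset\Lip$ be a $\sup$-universal approximator for $\Lip$.
Then the maps
\[
W\circ\psi_2\circ\psi_1\qquad(W\in\Aff,\ \psi_1,\psi_2\in\Psi(\cH))
\]
form a $\sup$-universal approximator for $\cD^1$.
In particular, $\INN$ is one for $\cD^2$.
\end{theorem}

\paragraph{Proof outline.}
Let $F\colon U\to\R^d$ be the target, and parametrize its domain by a diffeomorphism $u\colon\R^d\to U$.
Let $W$ be the first-order Taylor polynomial of $F$ at $u(0)$, and put $v:=W^{-1}\circ F\circ u$.
Then $u$ and $v$ agree to first order at the origin.
So, for small $s>0$,
\begin{equation}\label{eq:idea}
u(x)\ \xmapsto{\ \text{shrink}\ }\ u(sx)\approx v(sx)\ \xmapsto{\ \text{expand}\ }\ v(x)\ \xmapsto{\ W\ }\ F(u(x)).
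\end{equation}
The mismatch in the middle is $o(s)$, and it is still $o(1)$ after the expansion by $1/s$.
The first two arrows are dilations in the coordinates $u$ and $v$, and Lemma~\ref{lem:dilation} approximates each by one NODE.
Appendix~\ref{app:proof} contains the complete proof.

\medskip
Teshima et al.\ close their paper by asking how many NODE layers a given diffeomorphism requires.
Under their hypothesis on $\cH$, the construction determines this number.

\begin{corollary}[Number of NODEs]\label{cor:depth}
Let $\cH$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] The maps $W\circ\psi$ with $W\in\Aff$ and $\psi\in\Psi(\cH)$ form a $\sup$-universal approximator for $\cD^1$.
\item[(b)] The maps $\psi_2\circ\psi_1$ with $\psi_1,\psi_2\in\Psi(\cH)$ form a $\sup$-universal approximator for $\{F\in\cD^1\mid\det DF>0\}$. If $d\ge2$, the set $\Psi(\cH)$ alone does not.
\end{enumerate}
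\end{corollary}

The corollary is proved in Appendix~\ref{app:depth} and plays no part in the proof of the theorem.
The negative statement in (b) comes from a known obstruction \cite{LLZ}.

\section{Related work and Discussion}
We now compare the proof with the other routes to the theorem and identify the ideas it borrows.

\paragraph{Proofs through the structure of diffeomorphism groups.}
The proof in \cite{Teshima} first reduces to a compactly supported target, using an extension lemma from \cite{Coupling}.
It then shows that flow endpoints generate a nontrivial normal subgroup and invokes the simplicity theorem.
The case $d=1$ needs an additional smoothing step, because that theorem excludes the regularity $C^{d+1}$.
Gr\"onwall's inequality and a lemma on approximating compositions complete the argument.
Ishikawa et al.\ \cite{Ishikawa} extend this approach to Sobolev norms.
None of these steps is used here.

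\paragraph{Proofs through time-dependent vector fields.}
For orientation-preserving diffeomorphisms of the whole of $\R^d$, Duan and Cai \cite[Proposition~3]{DuanCai} deduce universality from controllability results of Agrachev and Caponigro (see \cite{AC09,AC10}).
Cai and Tai \cite[Proposition~2.3]{CaiTai} build on that proposition and state it for $C^1$ targets.

The most elementary alternative known to us starts from the classical isotopy $F(tx)/t$, which joins a diffeomorphism fixing the origin to its linear part \cite[\S6]{Milnor}.
One differentiates the isotopy to obtain a time-dependent field, checks its regularity at $t=0$, and cuts it off.
One then freezes the field on many short time intervals, replaces each frozen field by a member of $\cH$, and bounds the accumulated error by Gr\"onwall's inequality.
The limit of $F(tx)/t$ as $t\to0$ is also the heart of our proof.
The difference is that the two motions in \eqref{eq:idea} are autonomous from the start and linear in their own coordinates.
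Hence there is no time-dependent field, no time discretization, and no Lipschitz estimate, and the number of layers does not grow as $\varepsilon\to0$.

\paragraph{Origins of the construction.}
Running one flow toward a fixed point and another one back is a classical way to build a conjugacy.
It is the wave-operator method in Nelson's proof of the Sternberg linearization theorem \cite{Nelson}.
There the two flows are given and the conjugacy is sought; we start from the conjugacy $W^{-1}\circ F$ and choose the flows.
Liu, L\"u, and Zuazua \cite{LLZ} interpolate finite data by transporting a model flow of rotations through a diffeomorphism, and they estimate perturbed trajectories in the model coordinates.
Lemma~\ref{lem:dilation} treats dilations in the same way.
Its exit-time argument is standard and also occurs in \cite[Lemma~2]{Teshima}.

\paragraph{Bounds on the number of flows.}
Uniform bounds are known for \emph{exact} factorizations into autonomous flows.
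Rouhvarzi and Kratsios \cite{RK} give a dimension-dependent bound for compactly supported smooth diffeomorphisms in the identity component.
Brandenbursky and K\k{e}dra \cite{BK} show that three factors suffice for compactly supported Hamiltonian diffeomorphisms of $\R^{2n}$.
Our statements concern approximation on compact sets and do not imply those results.

\paragraph{Limitations of a single NODE.}
A single autonomous flow is not a universal approximator \cite{RK,LLZ}.
This is consistent with Corollary~\ref{cor:depth}(a), because those results allow no affine map after the flow.
The affine map in our construction depends on the required accuracy as well as on the target.

\section{Conclusion}
We have derived the $\sup$-universality of NODEs from one observation: up to an affine map, a diffeomorphism is a limit of products of two dilations, each taken in its own coordinates.
The small number of layers has a price, since a smaller scale $s$ requires more accurate vector fields.
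We have not studied whether additional layers reduce the total number of parameters needed for a given error.

\clearpage
\appendix
\section*{Appendices}
The symbols needed below are collected in Table~\ref{tbl:notation}.

\begin{table}[h]
\caption{Notation.}\label{tbl:notation}
\centering
\begin{tabular}{ll}
\toprule
Term or symbol & Meaning\\
\midrule
chart & A $C^1$-diffeomorphism from $\R^d$ onto an open subset of $\R^d$\\
$B_R$ & The closed ball of radius $R$ centered at the origin\\
$Du(y)$ & The Jacobian matrix of $u$ at $y$\\
$\Psi(\cH)$ & The flow endpoints of the vector fields in $\cH$\\
$\Id$ & The identity map\\
\bottomrule
\end{tabular}
\end{table}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
Throughout, $\cH$ satisfies the hypothesis of Theorem~\ref{thm:main}.
Section~\ref{app:lemma} approximates one dilation, and Section~\ref{app:main} joins two of them.

\subsection{A known fact and a lemma}\label{app:lemma}

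\begin{fact}[Weierstrass]\label{fact:W}
A continuous map from a compact set $C\subset\R^d$ to $\R^d$ is a uniform limit on $C$ of polynomial maps.
\end{fact}

A polynomial map becomes Lipschitz when multiplied by a smooth bump function equal to $1$ on $C$.
Therefore $\cH$ uniformly approximates every continuous vector field on a compact set.

\begin{lemma}[Dilation in a chart]\label{lem:dilation}
Let $u$ be a chart and let $a,b,R,\delta>0$.
There is $\psi\in\Psi(\cH)$ such that, for every $x\in B_R$,
\[
\psi(u(ax))=u(bx')\quad\text{for some $x'$ with }\|x'-x\|\le\delta .
\]
\end{lemma}

\begin{proof}
Put $c:=\log(b/a)$, so that $r(t):=ae^{ct}$ moves monotonically from $r(0)=a$ to $r(1)=b$.
Let $B$ be a closed ball about the origin of radius greater than $\max\{a,b\}(R+\delta)$.
The vector field $u(y)\mapsto c\,Du(y)y$ is continuous on the compact set $u(B)$, and $Du(y)^{-1}$ is bounded on $B$.
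So any $f\in\cH$ close enough to this field on $u(B)$ satisfies
\begin{equation}\label{eq:field}
\|Du(y)^{-1}f(u(y))-cy\|\le\delta\min\{a,b\}\qquad(y\in B).
\end{equation}
Let $\psi$ be the flow endpoint of such an $f$.

Given $x\in B_R$, let $z$ solve $\dot z=f(z)$ with $z(0)=u(ax)$.
Let $T$ be the largest time in $[0,1]$ with $z([0,T])\subset u(B)$.
On $[0,T]$ write $z(t)=u(y(t))$.
Then $\dot y=Du(y)^{-1}f(u(y))$, and \eqref{eq:field} gives
\[
\left\|\frac{d}{dt}\,\frac{y}{r}\right\|=\frac{\|\dot y-cy\|}{r}\le\delta,
\qquad\text{hence}\qquad
\left\|\frac{y(T)}{r(T)}-x\right\|\le\delta .
\]
In particular $y(T)$ is interior to $B$, so $z(T)$ is interior to $u(B)$, and the maximality of $T$ forces $T=1$.
Take $x':=y(1)/b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
We are given $F\in\cD^1$ with domain $U$, a compact set $K\subset U$, and $\varepsilon>0$.
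Choose a chart $u$ with image $U$, and $R>1$ with $K\subset u(B_{R-1})$.
By uniform continuity, there is $\delta\in(0,1/3]$ such that
\begin{equation}\label{eq:uc}
\|F(u(x))-F(u(x'))\|\le\varepsilon/2\qquad(x,x'\in B_R,\ \|x-x'\|\le3\delta).
\end{equation}

Put $p:=u(0)$, and define $W\in\Aff$ and a second chart $v$ by
\[
W(x):=F(p)+DF(p)(x-p),\qquad v:=W^{-1}\circ F\circ u .
\]
Then $v(0)=u(0)$ and $Dv(0)=Du(0)$.
Thus $h:=v^{-1}\circ u$ is defined near the origin, and $h(y)=y+o(\|y\|)$.
Fix $s>0$ so small that $h$ is defined on $B_{sR}$ and $\|h(y)-y\|\le\delta\|y\|/R$ there.
For every $x\in B_R$, the point $x':=h(sx)/s$ then satisfies
\begin{equation}\label{eq:switch}
u(sx)=v(sx'),\qquad\|x'-x\|\le\delta .
\end{equation}

With these $R$ and $\delta$, Lemma~\ref{lem:dilation} provides $\psi_1$ for the chart $u$ and $(a,b)=(1,s)$, and $\psi_2$ for the chart $v$ and $(a,b)=(s,1)$.
Write a point of $K$ as $u(x_0)$ with $x_0\in B_{R-1}$.
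Applying the lemma, then \eqref{eq:switch}, then the lemma again, we get
\[
\psi_1(u(x_0))=u(sx_1)=v(sx_2),\qquad \psi_2(v(sx_2))=v(x_3),
\]
where $\|x_i-x_{i-1}\|\le\delta$ for $i=1,2,3$.
Each step is allowed because $3\delta\le1$ keeps every $x_i$ in $B_R$.
Therefore
\[
(W\circ\psi_2\circ\psi_1)(u(x_0))=W(v(x_3))=F(u(x_3)),
\]
which is within $\varepsilon/2$ of $F(u(x_0))$ by \eqref{eq:uc}.
Hence $\supK{F-W\circ\psi_2\circ\psi_1}<\varepsilon$.
\end{proof}

\section{Number of NODEs: proof of Corollary~\ref{cor:depth}}\label{app:depth}
Let $\cH_0$ be the set of compactly supported $C^1$ vector fields on $\R^d$.
By Fact~\ref{fact:W}, it satisfies the hypothesis of Theorem~\ref{thm:main}.
We use the construction once with $\cH_0$ to replace the target by a more convenient one, and once more with $\cH$.

\begin{fact}[Differentiable dependence on initial values; {\cite[Chapter~V]{Hartman}}]\label{fact:C1}
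Each member of $\Psi(\cH_0)$ is a $C^1$-diffeomorphism of $\R^d$ that equals the identity outside a compact set.
\end{fact}

\begin{proof}[Proof of Corollary~\ref{cor:depth}(a)]
Fix $F$, $K$, and $\varepsilon$.
By Theorem~\ref{thm:main} for $\cH_0$ and Fact~\ref{fact:C1}, $F$ is a uniform limit on $K$ of $C^1$-diffeomorphisms of $\R^d$.
We may therefore assume that $U=\R^d$.
Take $u=\Id$ in Section~\ref{app:main}, and let $R,\delta,W,v,s$ be as there.

Let $\psi$ be given by Lemma~\ref{lem:dilation} for the chart $w:=v/s$ and $(a,b)=(s,1)$.
For $x_0\in K$, equation~\eqref{eq:switch} reads $x_0=w(sx_1)$ with $\|x_1-x_0\|\le\delta$.
Hence $\psi(x_0)=w(x_2)$ with $\|x_2-x_0\|\le2\delta$.
So $W(s\,\psi(x_0))=W(v(x_2))=F(x_2)$, which is within $\varepsilon/2$ of $F(x_0)$ by \eqref{eq:uc}.
Since $x\mapsto W(sx)$ belongs to $\Aff$, this proves (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:depth}(b)]
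Suppose $\det DF>0$.
Approximate $F$ on $K$ by a map $W\circ\phi_2\circ\phi_1$ with $\phi_1,\phi_2\in\Psi(\cH_0)$, constructed as in Section~\ref{app:main}.
The linear part $DF(p)$ of $W$ has positive determinant.
By the polar decomposition it equals $e^Ae^S$, with $A$ skew-symmetric and $S$ symmetric.
So $W$ is the composition of the flow endpoints of two linear fields and one constant field.
Multiplying these fields by a smooth bump function equal to $1$ on a sufficiently large ball puts them in $\cH_0$ and leaves that composition unchanged on $\phi_2(\phi_1(K))$.

By Fact~\ref{fact:C1}, we may thus assume that $F$ is a $C^1$-diffeomorphism of $\R^d$ equal to the identity outside a compact set.
Pick $p$ outside that set and repeat Section~\ref{app:main} with $\cH$ and $u(x):=p+x$.
This time $W=\Id$, which proves the first statement.

For the second statement, let $d\ge2$ and consider
\[
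F(x):=\left(-\tfrac4\pi\arctan x_1,\ -\tfrac12x_2,\ \tfrac12x_3,\ \dots,\ \tfrac12x_d\right),
\]
where subscripts now denote coordinates.
This map lies in $\cD^2$ and has $\det DF>0$.
It exchanges the points $\pm(1,0,\dots,0)$, and at both of them $DF$ has operator norm $2/\pi<1$.
So there are disjoint closed balls $Q_+$ and $Q_-$ about these points, each of which $F$ maps into the interior of the other.
Any $\psi\in\Psi(\cH)$ close enough to $F$ on $Q_+\cup Q_-$ would do the same.

This is ruled out by the argument of Liu, L\"u, and Zuazua \cite[Theorem~2.7]{LLZ}, which we recall.
The map $\psi\circ\psi$ would send $Q_+$ into its own interior, so it would fix some $q\in Q_+$ by Brouwer's theorem.
Since it commutes with the flow, it would fix the whole trajectory of $q$.
That trajectory reaches $\psi(q)\in Q_-$ and therefore meets the boundary of $Q_+$, where $\psi\circ\psi$ has no fixed point.
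\end{proof}

\end{document}
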